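Claude

*Autonomous unpublished manuscript*

*Research Article – Preprint*

# The Optimal Local Cost of Grey-Box Optimisation: A Tearing Formula for Flowsheets with Several Black Boxes

**Abstract**

Grey-box optimisation couples an algebraic (glass-box) model to expensive black-box units. We determine how many black-box evaluations are needed, near a regular solution, to double the number of correct digits. The answer is governed by one integer $M$, computed from ranks in the linearised flowsheet: an optimal tearing count, plus a curvature term for the degrees of freedom seen by each unit. For $K\le M^{1-c}$ units, with $c>0$ fixed, the optimal cost is $\Theta(M/\log M)$. For $K=M^{o(1)}$ we determine it within a factor $2+o(1)$. We obtain the exact leading constant when the degrees of freedom are few, or when all units see the same ones. The upper bound is attained by a reduced-model algorithm. The lower bound holds for every randomised algorithm, for every glass-box model satisfying the stated regularity conditions, and for almost every analytic black box near a nominal one. In particular, optimising a flowsheet with few degrees of freedom costs asymptotically the same as simulating it once.

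**Keywords:** grey-box optimisation; derivative-free optimisation; reduced models; tearing; order of convergence; lower bounds

# 1. Introduction

A long-standing aim in process systems engineering is to optimise a flowsheet for little more than the cost of converging it. Infeasible-path methods pursue this by closing the recycles and improving the objective simultaneously [1]. Black-box units make the aim harder, because a reduced model (RM) that matches only their values can lead to the wrong point [2].

Trust-region (TR) filter methods [3][4] and the TR funnel method of Hameed et al. [5] keep the glass-box equations exact and replace each black box by a local RM. Their theory concerns convergence to a first-order point and does not quantify the sampling effort. In the experiments of [5], that effort changes by several orders of magnitude with the RM form. Its authors identify the growth of sampling with input dimension as a limit on scalability, and propose curvature information and better sampling for multiple black boxes as future work.

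Several classical devices reduce sampling. Jacobians can be reused over many steps [6][7], as can Hessians [8]. Brown [9] and Brent [7] treat equations one at a time and differentiate each only on the subspace left free by its predecessors. Flowsheet simulators iterate on a small set of tear variables [10]. Reduced-Hessian methods [11] and directional modifier adaptation [12] confine derivative information to a few relevant directions. Our algorithm draws on all of these ideas.

Less is known about what cannot be improved. For one scalar equation, Brent, Winograd and Wolfe [13] proved that the order of convergence per function value is at most two. Rabin [14] determined the number of scalar products needed to solve a linear system. Recent work gives dimension-dependent lower bounds for convex minimisation from exact function values [15][16], the latter using posterior distributions under adaptive measurements. These results do not treat superlinear convergence for black boxes coupled through constraints.

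We give matching bounds in that setting. Three features of the answer are specific to grey-box problems. First, a unit's nominal input dimension is replaced by a rank that depends on the flowsheet and on an elimination order, and the best order is optimal among all algorithms. Second, the costs of feasibility and optimality add: one unit with $m$ coupled inputs and $d$ degrees of freedom has $M=1+m+d(d+1)/2$, with no term of order $md$ or $m^2$. Third, the bounds hold flowsheet by flowsheet, rather than only for a specially constructed example.

Section 2 defines $M$ and presents the algorithm. Section 3 states the results, which are proved in Appendix A. Section 4 evaluates the formula on model flowsheets, and Section 5 concludes.

# 2. Torn Reduced-Model Framework

We consider the problem

$$\min_x f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le0,\quad y_i=t_i(w_i),\quad i=1,\dots,K. \tag{1}$$

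Here $y_i\in\mathbb R^{p_i}$ is a subvector of $x$, and $w_i=W_ix\in\mathbb R^{m_i}$ for a known matrix $W_i$. One *evaluation* returns $t_i(w)$ for one unit $i$ and one point $w\in[-1,1]^{m_i}$. Arithmetic is exact, and glass-box computations are not counted.

As usual in local convergence theory, an approximation is available: a nominal model $t^\circ$ with solution $x^\circ$. We translate the inputs so that $W_ix^\circ=0$.

**AS1** (Analyticity). The functions $f,h,g$ are real analytic near $x^\circ$. Each $t_i$ and $t_i^\circ$ is holomorphic on the unit polydisc of $\mathbb C^{m_i}$, continuous on its closure, and real at real points. In the supremum norm on these polydiscs, $\|t-t^\circ\|_\infty<\rho$.

**AS2** (Regularity). For $t=t^\circ$, the point $x^\circ$ satisfies the KKT conditions, linear independence of the active constraint gradients, strict complementarity and second-order sufficiency.

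For small $\rho$, problem (1) then has a locally unique solution $x^*$ with the same active set as $x^\circ$ [17]. Let $c(x)=0$ collect the active glass-box constraints.

## 2.1 Tearing Ranks

To *tear* a set $S$ of units is to delete their equations and leave their outputs free. Near $x^\circ$ this gives a manifold

$$\mathcal M_S=\{x:\ c(x)=0,\ \ y_j=t_j(w_j)\text{ for }j\notin S\},$$

whose tangent space we denote by $\mathcal T_S$. Define

$$\nu_i(S)=\dim W_i\mathcal T_S,\qquad d_i=\nu_i(\emptyset).$$

Thus $d_i$ counts the degrees of freedom seen by unit $i$. The rank $\nu_i(S)$ counts the input directions that can vary when $S$ is torn.

**AS3** (Constant ranks). These ranks are the same for all $t$ near $t^\circ$ and all points of $\mathcal M_\emptyset$ near $x^\circ$.

**AS4** (Non-zero multipliers). At $x^\circ$, the multiplier vector of $y_i=t_i(w_i)$ is non-zero whenever $d_i\ge1$. This is used only for lower bounds.

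Given an ordering of the units, let $S_i$ consist of unit $i$ and all later units. Put

$$M_i(S)=1+\nu_i(S)+\frac{d_i(d_i+1)}2,\qquad M=\min_{\text{orderings}}\sum_{i=1}^KM_i(S_i),\qquad D=\sum_{i=1}^K(d_i+1). \tag{2}$$

Since $\nu_i(S)\ge d_i$, the Cauchy–Schwarz inequality gives

$$D\le\sqrt{2KM}. \tag{3}$$

We number the units in an optimal order, so that $S_i=\{i,\dots,K\}$.

## 2.2 Reduced-Model Subproblem

Choose a matrix $P$ for which

$$\Psi_t(x)=\big(Px,\ c(x),\ y_1-t_1(w_1),\dots,y_K-t_K(w_K)\big)$$

is a local diffeomorphism. Then $x(\alpha)=\Psi_t^{-1}(\alpha,0,0)$ parametrises $\mathcal M_\emptyset$. The reduced objective $f(x(\alpha))$ has a positive definite Hessian $H$ at $\alpha^*=Px^*$.

For RMs $r=(r_1,\dots,r_K)$, write $\hat x(\alpha)=\Psi_r^{-1}(\alpha,0,0)$ and $\varepsilon_i=r_i-t_i$. The *subproblem* is (1) with $r$ in place of $t$. Its solution near $x^\circ$ is $\hat x(\hat\alpha)$, where $\hat\alpha$ locally minimises $f(\hat x(\alpha))$. This is the subproblem of [3][5] with an inactive trust region.

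Fix matrices $Z_i$ with $d_i$ columns and $\pi_i$ with $d_i$ rows such that $\pi_iW_ix'(\alpha)Z_i$ is invertible at the nominal solution.

## 2.3 Reduced-Model Updates

All derivatives of $t_i$ below are replaced by finite differences with step $\sigma$, at an error $O(\sigma)$.

**Jacobian update of unit $i$ at $\bar x$.** Let $\hat{\mathcal T}_i$ be the null space of the linearisations of $c$ and of $y_l-r_l(w_l)$ for $l<i$. Let $U$ contain the $\nu_i(S_i)$ leading left singular vectors of $W_i$ restricted to $\hat{\mathcal T}_i$. With $\bar w=W_i\bar x$, set

$$r_i(w)\leftarrow r_i(w)-\varepsilon_i(\bar w)-\varepsilon_i'(\bar w)UU^T(w-\bar w).$$

This takes $1+\nu_i(S_i)$ evaluations.

**Tangential update of unit $i$ at $\hat\alpha$, of degree $\ell\in\{1,2\}$.** Find the polynomial map $q$ of degree at most $\ell$ in $d_i$ variables for which

$$\zeta\mapsto(\varepsilon_i-q\circ\pi_i)\big(W_i\hat x(\hat\alpha+Z_i\zeta)\big)$$

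vanishes at $\zeta=0$ together with its derivatives up to order $\ell$. It exists uniquely because $\zeta\mapsto\pi_iW_i\hat x(\hat\alpha+Z_i\zeta)$ is a local diffeomorphism. Set $r_i\leftarrow r_i-q\circ\pi_i$. This takes $d_i+1$ evaluations for $\ell=1$, and $(d_i+1)(d_i+2)/2$ for $\ell=2$.

The tangential samples lie on the curved RM manifold. This lets later units absorb the curvature of earlier ones without a full Jacobian.

## 2.4 Algorithm

1. Initialisation: choose an integer $s\ge2$, and set $\bar x=x^\circ$ and $l=0$.
2. Set $r=t^\circ$ and $\sigma=\rho^{s^{l+1}}$.
3. Jacobian sweep: for $i=1,\dots,K$, make a Jacobian update of unit $i$ at $\bar x$.
4. Curvature sweep: for $i=1,\dots,K$, make a degree-two update of unit $i$ at $P\bar x$.
5. Repeat $s-1$ times: for $i=1,\dots,K$, solve the subproblem and make a degree-one update of unit $i$ at its solution.
6. Solve the subproblem, replace $\bar x$ by its solution, increase $l$ by one and go to step 2.

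One pass through steps 2–6 is an *epoch*. It uses $M+sD$ evaluations.

# 3. Optimal Local Convergence

A general algorithm chooses each unit and evaluation point as a measurable function of a random seed and all earlier answers. It may know $t^\circ$ and the entire glass-box model. Let $x^{(N)}$ be its estimate after $N$ evaluations, and let $e_N=|x^{(N)}-x^*|$. The *cost* of a convergent run is

$$\limsup_{N\to\infty}\frac{N}{\log_2\log(1/e_N)}, \tag{4}$$

and a non-convergent run has infinite cost. This is the number of evaluations per doubling of the correct digits. A cost $C$ corresponds to order of convergence $2^{1/C}$ per evaluation.

The *optimal cost* $\mathcal C$ is the infimum of the numbers $C$ for which some $\rho>0$ and some algorithm give cost at most $C$, almost surely, for every $t$ satisfying AS1.

**Theorem 1.** *Under AS1–AS4,*

$$\frac{M-2D}{\log_2(40KM)}\ \le\ \mathcal C\ \le\ \min_{s\ge2}\frac{M+sD}{\log_2s}. \tag{5}$$

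We say that the units *see the same degrees of freedom* if, for $t$ near $t^\circ$, the kernel of $W_i$ on $\mathcal T_\emptyset$ does not depend on $i$. This is automatic for $K=1$. It also holds when every $W_i$ is injective on $\mathcal T_\emptyset$.

**Theorem 2.** *Suppose in addition that the units see the same degrees of freedom, with $d_i=d\ge1$. For every $\eta\in(0,1/2)$,*

$$\mathcal C\ \ge\ \frac{(1-2\eta)M-K(K+d+3)}{\log_2\!\big(60KM/(\eta(d+1))\big)}. \tag{6}$$

Both lower bounds are proved in a stronger form. For each small $\rho$ and each algorithm, they hold for almost every $t$ in the $\rho$-ball, with $\liminf$ in place of $\limsup$ in (4). "Almost every" refers to the Gaussian measure defined in Appendix A.

**Corollary 1.** *Under AS1–AS4, as $M\to\infty$:*

*(a) If $K\le M^{1-c}$ for a fixed $c>0$, then $\mathcal C=\Theta(M/\log M)$.*

*(b) If $K=M^{o(1)}$, then $1-o(1)\le\mathcal C\log_2(M)/M\le2+o(1)$.*

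*(c) If $K=M^{o(1)}$, and either $D=M^{o(1)}$ or the units see the same degrees of freedom, then*

$$\mathcal C=(1+o(1))\,\frac{M}{\log_2(M/D)}. \tag{7}$$

**Proof.** By (3), $Q=M/D\ge\sqrt{M/(2K)}\to\infty$. Taking $s=\lceil Q/\log Q\rceil$ in (5) gives the upper bound in (7) in all three cases. The lower bound in (5) gives (a), (b) and the case $D=M^{o(1)}$ of (c), which includes $d=0$. For the remaining case, take $\eta=1/\log M$ in (6). ∎

# 4. Flowsheet Case Studies

The following calculations assume AS1–AS4.

**One unit inside a recycle.** Suppose that tearing the unit frees all $m$ inputs, and that it sees $d$ degrees of freedom. Then, for all $0\le d\le m$ as $m\to\infty$,

$$\mathcal C\sim\frac{M}{\log_2(M/(d+1))},\qquad M=1+m+\frac{d(d+1)}2 .$$

The number of glass-box variables plays no role. For $m=100$ and $d=3$, Theorem 1 gives $8<\mathcal C<43$. A single full quadratic interpolation model requires 5151 evaluations.

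**One recycle loop.** Let $K$ units form a ring, with no degrees of freedom and with Jacobians in general position. Let $b$ be the dimension of the narrowest stream. For $i\in S$, the rank $\nu_i(S)$ is the smallest stream dimension between unit $i$ and the nearest torn unit upstream. It is therefore at least $b$. Equality holds for every unit if the ordering starts just after the narrowest stream and follows the flow. Hence $M=K(1+b)$. For fixed $K$ and large $b$, tearing the narrowest stream is asymptotically optimal among all algorithms.

**Nested recycles.** Let each of $K$ units have $p$ outputs and read all $Kp$ outputs, with no other variables. Then $\nu_i(S)=p|S|$ and $M=K+pK(K+1)/2$. Differencing the whole recycle map takes about $pK^2$ evaluations, so a single fixed tear set is suboptimal here.

**Optimisation versus simulation.** Simulation is problem (1) with $Px$ fixed. Suppose that it also satisfies AS3. Fixing $Px$ lowers each $\nu_i(S)$ by between $0$ and $d_i$, so

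$$\sum_i\frac{d_i(d_i+1)}2\ \le\ M-M_{\rm sim}\ \le\ \sum_i\frac{d_i(d_i+3)}2 .$$

Let $M_{\rm sim}\to\infty$ with $K=M_{\rm sim}^{o(1)}$. By Corollary 1, the ratio of the optimal optimisation cost to the optimal simulation cost is bounded if and only if $\sum_id_i^2=O(M_{\rm sim})$. It tends to one if $D=M_{\rm sim}^{o(1)}$.

# 5. Conclusions and Recommendations

The local cost of grey-box optimisation is determined by the tearing formula (2). An asymptotically optimal RM needs first derivatives only along the directions left free by an elimination order. It needs second derivatives only along the feasible manifold. Both should be reused over many cheap tangential updates.

The results concern high accuracy, exact evaluations and a sufficiently good nominal model. They do not address globalisation or noise, and we report no numerical experiments. The lower bound in (5) is uninformative when $M\le2D$. When units see many different degrees of freedom, the leading constant is determined only within the range in Corollary 1(b). Resolving that constant, and embedding these sweeps in a filter or funnel method, are natural next steps.

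# Appendix A: Proofs of the Cost Bounds

Throughout, $\rho$ is sufficiently small. Constants in $O(\cdot)$ and $\lesssim$ may depend on the flowsheet and on the parameters $s$ and $\eta$. In the lower bounds they may also depend on $\rho$. They do not depend on $t$, on the algorithm's history, or on the scales $\delta$ and $a$ below.

## Convergence of the Algorithm

Consider an epoch with $|\bar x-x^*|\le\delta=O(\rho)$ and $\sigma\le\delta^s$. "Near" will mean within $O(\delta)$. An epoch makes a fixed number of corrections, each bounded by derivatives of the current error. Its RMs therefore stay within $O(\rho)$ of $t^\circ$, and $\Psi_r^{-1}$ has bounded derivatives.

Define $\theta_i(\alpha)=\varepsilon_i(W_ix(\alpha))$. Call unit $i$ *aligned* if $\varepsilon_i'(w_i^*)$ is $O(\delta)$ on $W_i\mathcal T_{S_i}$, with the tangent space taken at $x^*$.

**Lemma 1.** (Alignment) *If units $1,\dots,i-1$ are aligned, then $\hat{\mathcal T}_i$, computed at any point near $x^*$, is within $O(\delta)$ of $\mathcal T_{S_i}$. After step 3, all units are aligned, and $\theta,\nabla\theta=O(\delta)$ near $\alpha^*$.*

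**Proof.** For $l<i$ we have $\mathcal T_{S_i}\subset\mathcal T_{S_l}$. A unit vector in $\mathcal T_{S_i}$ therefore satisfies the equations defining $\hat{\mathcal T}_i$ up to $O(\delta)$. Those equations have uniformly full row rank, and the two spaces have equal dimension. This proves the first claim.

By AS3, the range of $U$ is then within $O(\delta)$ of $W_i\mathcal T_{S_i}$, so the Jacobian update aligns unit $i$. It also gives $\varepsilon_i(W_i\bar x)=0$. Since $\mathcal T_\emptyset\subset\mathcal T_{S_i}$, the bounds on $\theta_i$ and $\nabla\theta_i$ follow. ∎

**Lemma 2.** (Triangular error propagation) *Suppose that all units are aligned and that $\theta,\nabla\theta=O(\delta)$ near $\alpha^*$. A tangential update of unit $i$, at a point $\hat\alpha$ near $\alpha^*$, preserves these properties. At $\hat\alpha$, the new residual satisfies*

$$|\theta_i^+|\lesssim|\theta_{<i}|+\delta|\theta|,\qquad |\nabla\theta_i^+|\lesssim|\nabla\theta_{<i}|+\delta|\nabla\theta|+|\theta|+\sigma. \tag{A1}$$

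*For a degree-two update, also $|\nabla^2\theta_i^+|\lesssim|\nabla^2\theta_{<i}|+\delta$.*

**Proof.** We have $\Psi_r(x(\alpha))=(\alpha,0,-\theta(\alpha))$. Let $\hat V_j$ be the block column of $(\Psi_r')^{-1}$ belonging to unit $j$. For any smooth $F$,

$$F(\hat x(\alpha))=F(x(\alpha))+\sum_jA_j(\alpha)\theta_j(\alpha),\qquad A_j(\alpha)=\int_0^1(F'\hat V_j)\big(\Psi_r^{-1}(\alpha,0,-\tau\theta(\alpha))\big)\,d\tau. \tag{A2}$$

The $A_j$ have bounded derivatives.

Taking $F=\varepsilon_i\circ W_i$ shows that the sampled residual has value and gradient $O(\delta)$. The same then holds for $q\circ\pi_i$ near $w_i^*$, which preserves the hypotheses.

Now take $F=\varepsilon_i^+\circ W_i$, keeping the old RMs in $\hat x$ and $\theta$. Then $F(x(\alpha))=\theta_i^+(\alpha)$. For $j\ge i$, the columns of $\hat V_j$ lie in $\hat{\mathcal T}_i$. Lemma 1 and alignment give $A_j(\hat\alpha)=O(\delta)$ for these $j$.

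The left side of (A2) vanishes at $\hat\alpha$, and its derivatives along $Z_i$ up to order $\ell$ are $O(\sigma)$. Differentiating (A2) gives the claimed estimates along $Z_i$. By AS3 and the constant rank theorem, $\theta_i^+$ is a function of the $d_i$ coordinates $\pi_iW_ix(\alpha)$. Its derivatives along $Z_i$ therefore control all its derivatives up to the same order. ∎

**Lemma 3.** (Progress in one epoch) *An epoch returns a point with error $O(\delta^s)$.*

**Proof.** Apply Lemma 2 successively in step 4. Afterwards $\theta=O(\delta^2)$ and $\nabla^2\theta=O(\delta)$ at $P\bar x$, and hence near $\alpha^*$. Degree-one updates preserve the Hessian bound, because their slopes are $O(\delta)$. Put

$$E_i=|\nabla\theta_i(\alpha^*)|+\delta^{-1}|\theta_i(\alpha^*)|,\qquad E=\max_iE_i.$$

At the start of step 5, $E=O(\delta)$. By (A2) with $F=f$, the RM objective has gradient $O(E)$ and Hessian $H+O(\delta)$ at $\alpha^*$. Its minimiser therefore satisfies

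$$|\hat\alpha-\alpha^*|+|\hat x(\hat\alpha)-x^*|=O(E).$$

Taylor expansion gives $|\theta_j(\hat\alpha)|\lesssim\delta(E_j+\delta E)$ and $|\nabla\theta_j(\hat\alpha)|\lesssim E_j+\delta E$. Inserting these in (A1) and expanding back to $\alpha^*$ yields

$$E_i^+\lesssim\sum_{j<i}E_j+\delta E+\sigma .$$

By induction on $i$, a full sweep replaces $E$ by $O(\delta E+\sigma)$. After $s-1$ sweeps, $E=O(\delta^s)$. ∎

Define error bounds by $\delta_0=C\rho$ and $\delta_{l+1}=C\delta_l^s$, with $C\ge1$ large enough. Then $\rho^{s^l}\le\delta_l\le(C'\rho)^{s^l}$, so the steps chosen in step 2 satisfy $\sigma\le\delta_l^s$. Lemma 3 applies to every epoch and proves the upper bound in (5).

## Random Black Boxes

Let $\mathcal H_j$ be the real Hilbert space of power series in $m_j$ variables with orthonormal basis $(w/2)^\beta$, where $\beta$ ranges over multi-indices. Multiplication by a coordinate is bounded on $\mathcal H_j$.

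Let $t=t^\circ+\xi$, where every scalar component of $\xi$ has independent standard normal coefficients in this basis. Then $\mathbb E\|\xi\|_\infty<\infty$, and $\|\xi\|_\infty<\rho$ has positive probability. We extend the algorithm arbitrarily outside this event, and all conclusions concern the event itself.

Let $I_j(k)\subset\mathcal H_j$ consist of the functions vanishing wherever unit $j$ was sampled in the first $k$ evaluations. By successive Gaussian conditioning, the posterior after $k$ evaluations is Gaussian, with Cameron–Martin space

$$\mathcal I(k)=\bigoplus_jI_j(k)^{p_j}.$$

Note that $I_j(k+1)$ is already determined at time $k$, because the next evaluation point is.

The next lemma says that a quantity chosen from the data cannot be small unless it is also insensitive to every perturbation the data permit. Its proof combines a Cartan-type polynomial estimate with the Maurey–Pisier rotation argument [18].

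**Lemma 4.** (Stability) *Let $F$ be a Hilbert-space-valued map chosen from the seed and the first $k$ answers. Suppose that it is holomorphic and uniformly bounded on the complex ball $\|\xi\|_\infty<2\rho$, and real for real $\xi$. For large $a$, except with probability $O(e^{-a/4})$,*

$$\|F'(\xi)\psi\|\le e^a\big(\|F(\xi)\|+2^{-a^2}\big)\|\psi\|\qquad\text{for all }\psi\in\mathcal I(k). \tag{A3}$$

**Proof.** Put $\kappa=e^{a/4}$ and $J=\lceil a^2\rceil$.

First consider a bounded holomorphic Hilbert-valued function $\Phi$ on $|z|<4$. Its Taylor polynomial of degree $J$ approximates $\Phi$ and $\Phi'$ on $[-1,1]$ within $O(2^{-J})$. This polynomial takes values in a space of dimension at most $J+1$. Each non-zero coordinate $q$ in an orthonormal basis satisfies $|q'/q|\le J/\operatorname{dist}(z,q^{-1}(0))$. Remove the points within $1/(\kappa J(J+1))$ of a root of any such coordinate. Outside a subset of $[-1,1]$ of length at most $2/\kappa$, we obtain

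$$\|\Phi'\|\lesssim\kappa J^3(\|\Phi\|+2^{-J}). \tag{A4}$$

Now let $\bar\xi$ be the posterior mean, let $\upsilon=\xi-\bar\xi$, and let $\upsilon'$ be a conditionally independent copy of $\upsilon$. Except with probability $O(1/\kappa)$, both have supremum norm at most $\kappa$. Put

$$\xi_z=\bar\xi+\upsilon\cos z+\upsilon'\sin z.$$

Around each real $z$ with $\|\xi_z\|_\infty<\rho$, the map $z\mapsto F(\xi_z)$ is bounded and holomorphic on a disc of radius proportional to $1/\kappa$. Cover these real points in $[0,2\pi]$ by $O(\kappa)$ intervals and rescale (A4). Outside a set of length $O(1/\kappa)$,

$$\|dF(\xi_z)/dz\|\lesssim\kappa^2J^3(\|F(\xi_z)\|+2^{-J}).$$

For each real $z$, the pair $(\xi_z,d\xi_z/dz)$ has the same conditional law as $(\xi,\upsilon')$. By Fubini's theorem, the same bound holds for $F'(\xi)\upsilon'$, except with probability $O(1/\kappa)$.

Finally, condition also on $\xi$. Then $F'(\xi)\upsilon'$ is a centred Gaussian vector. The supremum of the standard deviations of its one-dimensional marginals is the operator norm of $F'(\xi)$ on $\mathcal I(k)$. Its length is therefore at least $1/\kappa$ times that norm, except with probability $O(1/\kappa)$. Since $O(\kappa^3J^3)\le e^a$ for large $a$, (A3) follows. ∎

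## Propagation of Uncertainty

For $\chi\in\mathcal H_j$, put $\tilde\chi(\alpha)=\chi(W_jx(\alpha))$ and

$$\chi_0=\tilde\chi(\alpha^*),\qquad\chi_1=Z_j^T\nabla\tilde\chi(\alpha^*),\qquad\chi_2=Z_j^T\nabla^2\tilde\chi(\alpha^*)Z_j .$$

By AS3, there is a matrix $Y_j$ with $Z_j^TY_j=I$ such that $\nabla\tilde\chi(\alpha^*)=Y_j\chi_1$. When $\chi_1=0$, we also have $\nabla^2\tilde\chi(\alpha^*)=Y_j\chi_2Y_j^T$. The matrix $H_j=Y_j^TH^{-1}Y_j$ is uniformly positive definite. If the units see the same degrees of freedom, we choose a common $Z_j$, and then $Y_j$ is common too.

Let $V_i(\alpha)$ be the block column of $\Psi_t'(x(\alpha))^{-1}$ belonging to unit $i$. Then

$$\mathcal T_S=\mathcal T_\emptyset\oplus\sum_{i\in S}\operatorname{range}V_i .$$

Up to sign, $\nabla f^TV_i$ at $\alpha^*$ is the multiplier of unit $i$.

Perturb $t_i$ in the direction $\varphi v$, where $\varphi\in\mathcal H_i$ and $v\in\mathbb R^{p_i}$ is bounded. At fixed $\alpha$, the feasible point moves with velocity $\tilde\varphi(\alpha)V_i(\alpha)v$. For a fixed $\chi\in\mathcal H_j$, define

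$$\lambda(\alpha)=\nabla f^TV_iv,\qquad b(\alpha)=\nabla\chi^TW_jV_iv.$$

Differentiating the optimality condition and using the chain rule gives, at $\alpha^*$,

$$\begin{aligned}\dot\alpha^*&=-H^{-1}(\lambda\nabla\tilde\varphi+\varphi_0\nabla\lambda),\\ \dot\chi_0&=b\varphi_0+\nabla\tilde\chi^T\dot\alpha^*,\\ \dot\chi_1&=Z_j^T\big(b\nabla\tilde\varphi+\varphi_0\nabla b+\nabla^2\tilde\chi\,\dot\alpha^*\big).\end{aligned} \tag{A5}$$

Suppose that $\chi_0=0$ and $\chi_1=0$. Then $\dot\chi_0=b\varphi_0$. If also $i=j$, or the units see the same degrees of freedom, then

$$\begin{pmatrix}\dot\chi_0\\ \dot\chi_1\end{pmatrix}=X\begin{pmatrix}\varphi_0\\ \varphi_1\end{pmatrix},\qquad X=\begin{pmatrix}b&0\\ *&bI-\lambda\chi_2H_j\end{pmatrix},\qquad\|X\|\lesssim\|\chi\|. \tag{A6}$$

Fix a large number $N$ of evaluations, a constant $G\ge2$ and a *level* $a\ge N$. Put $\omega=e^{-Ga}$ and $\Theta=e^{5a}$. Define

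$$u_j(k)=\max\{|\chi_0|:\chi\in I_j(k),\ \|\chi\|\le1\},\qquad\gamma_j(k)=(u_j(k)^2+\omega^2)^{-1}.$$

Let $\Sigma_j(k)$ be the Gram matrix of the $d_j+1$ functionals $(\chi_0,\chi_1)$ on $I_j(k)$, and put

$$\Gamma_j(k)=(\Sigma_j(k)+\omega^2I)^{-1}.$$

Both $\gamma_j$ and $\Gamma_j$ are non-decreasing in $k$. They change only when unit $j$ is evaluated, and each increment of $\Gamma_j$ has rank at most one.

**Lemma 5.** (Sensitivity inequalities) *Except with probability $O(Ne^{-a/4})$, the following hold simultaneously for all $k<N$ and all units.*

*(i) Suppose that $\chi\in I_j(k+1)$, $\chi_0=0$, $\chi_1=0$ and $\|\chi\|=O(e^{3a})$. Then $b^2\gamma_j(k+1)\le\Theta^2\gamma_i(k)$. Whenever (A6) applies, also*

$$X^T\Gamma_j(k+1)X\preceq\Theta^2\Gamma_i(k).$$

*(ii) $\gamma_j(k+1)^{1/2}\le e^{2a}\lambda_{\min}(\Gamma_j(k+1))$.*

**Proof.** Let $\ell_0,\dots,\ell_{d_j}$ represent the functionals $(\chi_0,\chi_1)$ on $I_j(k+1)$. Append to $\ell_l$ the $l$-th coordinate vector of $\mathbb R^{d_j+1}$, multiplied by $\omega$. The resulting vectors have Gram matrix $\Gamma_j(k+1)^{-1}$. They depend holomorphically on $\xi$ by the implicit function theorem.

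Apply Lemma 4 at time $k$ to $F=\ell_0\wedge\dots\wedge\ell_{d_j}$, and also to $F=\ell_0$. In both cases $\|F\|\ge2^{-a^2}$ for large $a$. A union bound gives the stated probability.

(i) Write $\|z\|_\Gamma^2=z^T\Gamma z$. The vector $\chi$ is orthogonal to every $\ell_l$. Contracting the derivative of the exterior product with $\chi$ therefore leaves a vector of norm

$$\|F\|\,\|(\dot\chi_0,\dot\chi_1)\|_{\Gamma_j(k+1)},$$

by the cofactor formula for the inverse Gram matrix. For $\varphi\in I_i(k)$, (A3) now gives

$$\|X(\varphi_0,\varphi_1)\|_{\Gamma_j(k+1)}\lesssim e^a\|\chi\|\,\|\varphi\|.$$

Every $z$ can be written as $(\varphi_0,\varphi_1)+\omega z'$ with $\|\varphi\|^2+|z'|^2=\|z\|^2_{\Gamma_i(k)}$. Moreover, $\|\omega Xz'\|_{\Gamma_j(k+1)}\le\|X\|\,|z'|$. Hence $\|Xz\|_{\Gamma_j(k+1)}\lesssim e^{4a}\|z\|_{\Gamma_i(k)}$, which proves the matrix inequality. The scalar inequality follows in the same way from $F=\ell_0$.

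(ii) The case $d_j=0$ is immediate. Otherwise, choose a unit vector $\varphi\in I_j(k+1)$ maximising $\varphi_0^2+|\varphi_1|^2$. By AS4, choose a bounded $v$ with $\lambda=1$. Use (A5) with $i=j$ and $\chi=\varphi$, followed by (A3) for $F=\ell_0$. This gives

$$|\varphi_1|^2\lesssim|\dot\varphi_0|+|\varphi_0|\lesssim e^a\gamma_j(k+1)^{-1/2}.$$

Thus $\lambda_{\max}(\Sigma_j(k+1))+\omega^2\lesssim e^a\gamma_j(k+1)^{-1/2}$, which proves (ii). ∎

We call a level *good* if these conclusions hold. The next lemma shows that unknown curvature limits the progress made by rank-one measurements.

**Lemma 6.** (Rank-one growth) *Let $0\prec\Gamma_0\preceq\dots\preceq\Gamma_n$ be $d\times d$ matrices with increments of rank at most one. Let $\Theta\ge1$. Suppose that a space $\mathcal X$ of symmetric matrices, of dimension $\mu\ge1$, satisfies $X\Gamma_{k+1}X\preceq\Theta^2\|X\|_F^2\Gamma_k$ for all $X\in\mathcal X$ and $k<n$. Then*

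$$\log\frac{\lambda_{\min}(\Gamma_n)}{\lambda_{\max}(\Gamma_0)}\le\frac{4nd}{\mu}(1+\log\Theta).$$

**Proof.** Let $X_1,\dots,X_\mu$ be a Frobenius-orthonormal basis of $\mathcal X$. For $\tau>0$, define

$$Q_k=I-(I+\tau\Gamma_k)^{-1},\qquad\Phi_k(\tau)=\sum_l\operatorname{tr}(X_lQ_kX_lQ_k).$$

We can write $Q_{k+1}-Q_k=zz^T\preceq(I+\tau\Gamma_k)^{-1}$. Consequently $|z|\le1$ and $\tau z^T\Gamma_kz\le1$.

Let $(g_i,o_i)$ be orthonormal eigenpairs of $\tau\Gamma_{k+1}$. The hypothesis gives

$$\sum_l(o_i^TX_lz)^2=\max_{X\in\mathcal X,\ \|X\|_F=1}(o_i^TXz)^2\le\min(1,\Theta^2/g_i).$$

It follows that

$$\Phi_{k+1}-\Phi_k=\sum_lz^TX_l(Q_k+Q_{k+1})X_lz\le2\sum_{i=1}^d\min(g_i,1,\Theta^2/g_i).$$

Each $g_i$ is proportional to $\tau$, so each minimum integrates to $2+2\log\Theta$ against $d\tau/\tau$. Therefore $\int_0^\infty(\Phi_n-\Phi_0)\,d\tau/\tau\le4nd(1+\log\Theta)$.

On the other hand, with $\phi(g)=g^2/(1+g)^2$,

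$$\Phi_n-\Phi_0\ge\mu\big[\phi(\tau\lambda_{\min}(\Gamma_n))-\phi(\tau\lambda_{\max}(\Gamma_0))\big].$$

By Frullani's formula, the right side integrates to $\mu\log(\lambda_{\min}(\Gamma_n)/\lambda_{\max}(\Gamma_0))$. ∎

## Lower Bounds

We *charge* an evaluation of unit $j$ to level $a$ if $\omega\le u_j<e^{-a}$ immediately before it. Each unit is thus charged according to its own accuracy, so the argument allows an arbitrary interleaving of the units.

**Lemma 7.** (Cost of crossing a level) *Let $G=40KM$, and let $a$ be a good level. If $u_j(N)<\omega$ for every $j$, then at least $M-2D$ evaluations are charged to $a$.*

**Proof.** Let $k_j$ be the last time at which $u_j\ge e^{-a}$, which exists because $u_j(0)\ge1$. Let $k_j'$ be the first time at which $u_j<\omega$. Let $c_j\ge1$ count the evaluations of unit $j$ at times in $(k_j,k_j']$. Exactly $c_j-1$ of them are charged to $a$. We may assume that every $c_j\le M$.

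We claim that every non-empty set $S$ contains a unit $j$ with

$$c_j-1\ge M_j(S)-2(d_j+1). \tag{A7}$$

Starting from all units and repeatedly removing such a unit produces an ordering. Summing (A7) along it proves the lemma.

Suppose that (A7) fails throughout some $S$, and put $k^*=\min_{j\in S}k_j'$.

*Step 1: functions missed by the samples.* Fix $j\in S$. Choose $\nu_j(S)-d_j$ vectors of the form $n_l=W_jV_iv$, with $i\in S$, that complete a basis of $W_j\mathcal T_\emptyset$ to one of $W_j\mathcal T_S$. By continuity from the nominal problem, this basis can be taken uniformly well conditioned. The map

$$\mathcal J\chi=\big(\chi_0,\ \chi_1,\ (\nabla\chi^Tn_l)_l,\ \chi_2\big)\in\mathbb R^{M_j(S)}$$

is a surjective function of the second-order Taylor coefficients of $\chi$ at $w_j^*$, with bounded right inverse.

Some unit vector in $I_j(k_j)$ has value at least $e^{-a}$ at $w_j^*$. Multiplying it by a quadratic polynomial realises any prescribed second-order Taylor coefficients, with a loss of at most $O(e^{3a})$ in norm. Hence $I_j(k_j)$ contains a subspace of dimension $M_j(S)$ on which

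$$\|\chi\|\lesssim e^{3a}|\mathcal J\chi|. \tag{A8}$$

In particular, $\Gamma_j(k_j)\preceq O(e^{6a})I$.

Within this subspace, impose $\chi_0=0$, $\chi_1=0$ and vanishing at the $c_j$ subsequent sample points. Since (A7) fails, this leaves a space $\mathcal K_j\subset I_j(k_j')$ of dimension at least $d_j+1$. Lemma 5(i) is available for its elements at every time $k<k^*$.

*Step 2: unknown slope or unknown curvature.* Suppose first that some $\chi\in\mathcal K_j$ has $|\mathcal J\chi|=1$ and $|(\nabla\chi^Tn_l)_l|\ge1/2$. For some $i\in S$ and a bounded $v$, we then have $b=1$. Draw one arrow $j\to i$, allowing $i=j$. Lemma 5(i) gives

$$\gamma_j(k+1)\le\Theta^2\gamma_i(k)\qquad(k<k^*). \tag{A9}$$

Otherwise, $d_j\ge1$ and $\|\chi_2\|_F\ge|\mathcal J\chi|/2$ throughout $\mathcal K_j$. Call $j$ *terminal*. Take $i=j$ and choose $v$ with $\lambda=1$. The condition $b=0$ leaves a subspace of $\mathcal K_j$ of dimension $\mu\ge d_j$.

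For $\chi$ in that subspace, the matrix $X$ in (A6) preserves the space of vectors with first component zero, and acts there as $-\chi_2H_j$. After multiplying the remaining coordinates by $H_j^{1/2}$, it becomes the symmetric matrix $-H_j^{1/2}\chi_2H_j^{1/2}$. By (A8) and Lemma 5(i), these matrices satisfy the hypothesis of Lemma 6 for the correspondingly restricted and transformed $\Gamma_j$.

Apply Lemma 6 to the at most $c_j$ changes between $k_j$ and $k^*$, and then use Lemma 5(ii). We obtain

$$\gamma_j(k^*)^{1/2}\le\exp\big((9+21Md_j/\mu)a\big). \tag{A10}$$

If $k^*\le k_j$, this bound holds directly by monotonicity.

*Step 3: cycles.* Suppose that $j$ lies on a cycle of arrows. Following (A9) around the cycle and using monotonicity gives $\gamma_j(k+1)\le\Theta^{2K}\gamma_j(k)$ for $k<k^*$. Since $\gamma_j(k_j)\le e^{2a}$, and only evaluations of unit $j$ change $\gamma_j$,

$$\gamma_j(k^*)^{1/2}\le e^{(1+5KM)a}. \tag{A11}$$

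*Step 4: contradiction.* Every unit of $S$ reaches a cycle or a terminal unit within $K$ arrows. By (A9)–(A11),

$$\gamma_j(k^*)^{1/2}\le e^{(9+21KM+5K)a}\le e^{35KMa}\qquad(j\in S).$$

But some $j\in S$ has $u_j(k^*)<\omega$, so that $\gamma_j(k^*)^{1/2}>e^{40KMa}/\sqrt2$. This is a contradiction. ∎

**Lemma 8.** (Common degrees of freedom) *Under the hypotheses of Theorem 2, Lemma 7 holds with $G=60KM/(\eta(d+1))$ and with $M-2D$ replaced by $(1-2\eta)M-K(K+d+3)$.*

**Proof.** Follow the preceding proof, replacing (A7) by

$$c_j-1\ge M_j(S)-K-d-2-\lceil\eta d^2\rceil. \tag{A12}$$

Since $Kd^2\le2M$, summing (A12) along an ordering gives the required count.

In Step 1, use only vectors $n_l=W_jV_iv$ for which $\lambda=0$. This imposes one linear condition per unit, so it reduces the dimension of the range of $\mathcal J$ by at most $K$. If (A12) fails, then $\dim\mathcal K_j\ge\lceil\eta d^2\rceil+1$. Hence (A10) holds with $\mu\ge\eta d^2$, and its exponent is at most $(9+42M/(\eta(d+1)))a$.

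For an arrow, $b=1$ and $\lambda=0$. The matrix (A6) therefore has the form $\begin{pmatrix}1&0\\ *&I\end{pmatrix}$. The product $X$ of these matrices around a cycle through $j$ has the same form, so $I=2X-X^2$. Lemma 5(i) and monotonicity give

$$\|Xz\|_{\Gamma_j(k+1)}\le\Theta^K\|z\|_{\Gamma_j(k)}.$$

Applying this inequality twice to bound $X^2$, we obtain $\Gamma_j(k+1)\preceq\Theta^{6K}\Gamma_j(k)$.

The increment has rank at most one. Each evaluation of unit $j$ therefore multiplies $\det\Gamma_j$ by at most $\Theta^{6K}$. It follows that

$$\lambda_{\min}(\Gamma_j(k^*))\le e^{7a}\,\Theta^{6KM/(d+1)}.$$

By Lemma 5(ii), the exponent in (A11) can be replaced by $(9+30KM/(d+1))a$.

Step 4 now bounds every $\gamma_j(k^*)^{1/2}$ by $\exp(56KMa/(\eta(d+1)))$. This again contradicts $u_j(k^*)<\omega$ for some $j\in S$. ∎

**Proof of the lower bounds in Theorems 1 and 2.** Let $G$ and the guaranteed number $B$ of charged evaluations be as in Lemma 7 or Lemma 8. There is nothing to prove if $B\le0$.

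Put $L=\lfloor N/B\rfloor+1$ and $a_l=NG^l$ for $0\le l\le L$. Except with probability $O(Ne^{-N/4})$, all these levels are good. No evaluation is charged to two of them. If $u_j(N)<e^{-a_L}$ held for every $j$, the first $L$ levels would account for at least $LB>N$ evaluations. Hence some unit has $u_j(N)\ge e^{-a_L}$.

Choose a unit vector $\varphi\in I_j(N)$ attaining $u_j(N)$, and perturb $t_j$ by $\varphi v$ with $|v|=1$. Differentiating $y_j=t_j(w_j)$ gives

$$\dot y_j^*-t_j'\dot w_j^*=\varphi_0v,$$

so $|\dot x^*|\gtrsim e^{-a_L}$.

We may project $x^{(N)}$ onto the unit ball around $x^\circ$, since this does not increase its error. Apply Lemma 4 at level $a_L$ to $F=x^*-x^{(N)}$. For large $N$, with total exceptional probability $O(Ne^{-N/4})$,

$$e_N\ge e^{-3a_L}\ge\exp\big(-3NG^{N/B+1}\big).$$

These probabilities are summable. By the Borel–Cantelli lemma, almost surely on $\|t-t^\circ\|_\infty<\rho$, every convergent run satisfies

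$$\liminf_{N\to\infty}\frac{N}{\log_2\log(1/e_N)}\ge\frac{B}{\log_2G}.$$

The ball has positive probability, so the lower bounds in (5) and (6) follow. ∎
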